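# The Convergence Theorem of SPELL: Counterexamples and a Short Proof of a Corrected Version

Claude

*Autonomous unpublished manuscript*

Zhou, Zhuo, Chen, and Tao state that their separable piecewise linear learning algorithm (SPELL) converges almost surely to an optimal solution of a convex two-stage stochastic program. For the algorithm described in their text, this statement is false. A deterministic problem in one variable satisfies all of their assumptions, yet the iterates stay far from the optimum. We therefore change one test in the algorithm, so that the current slope is compared with the slopes at all earlier updates instead of only the latest. With this change, and with the usual step size conditions, we obtain the full conclusion under the original assumptions and can drop one of them. The proof uses only one result from probability, the convergence of martingales bounded in mean square. The original test can also be kept, provided that the step sizes are nonincreasing and the slopes of the approximation approach those of a smooth, strongly convex function as fast as the step sizes decrease.

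## 1. Introduction

Because trade flows are unbalanced, shipping lines have to move empty containers between ports, and they must commit to these moves before demand is known. This leads to two-stage stochastic programs whose expected cost is difficult to evaluate. Zhou, Zhuo, Chen, and Tao [1] proposed SPELL for such programs. The algorithm minimizes a piecewise linear approximation of the cost and corrects it with sampled subgradients. When it appears to be stuck, it switches to projected subgradient steps.

*1.1. Motivation.* Theorem 1 of [1] asserts that the iterates of SPELL converge almost surely to an optimal solution. Its proof involves three lemmas, two cases, and several families of subsequences, and one case invokes the convergence of the projected stochastic subgradient method without proof. It is natural to look for a shorter argument.

However, the first of these lemmas is false, and so is the theorem. No proof of the statement as published is therefore possible. Our aim is to recover its conclusion with a small correction and a simple proof.

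*1.2. Literature Review.* The relevant work falls into two groups. The first concerns hybrid approximation methods. Cheung and Powell [2] introduced the learning step in their SHAPE algorithm and proved convergence for strongly convex approximations. They measured progress by the optimality gap of the current approximation, as does [1], and we borrow this device for Theorem 2. Zhou, Zhang, Shi, Xu, and Wang [3] gave a convergence theorem for a closely related hybrid with projection steps. We have seen only the abstract of that paper and make no claim about its results.

The second group concerns stochastic subgradient methods. Ermol'ev [4] introduced the stochastic quasi-Fejér argument, which is now usually carried out with the theorem of Robbins and Siegmund [5]. Combettes and Pesquet [6] gave a general treatment, and Madariaga [7] gave a recent application. For mirror descent, Zhou, Mertikopoulos, Bambos, Boyd, and Glynn [8] used the optimality gap under the name of Fenchel coupling. Our Lemma 1 is a version of this classical argument, and its condition (ii) corresponds to the properties of the coupling used in [8]. Working along a sample path on which the noise series converges is also standard [9].

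The two corrections rest on familiar ideas as well. The first is a memory of the kind used in tabu search [10], and the second is grid refinement, as in separable convex programming [11]. We know of no earlier counterexample to the theorem of [1] and no earlier correction of it.

*1.3. Contribution.* This paper makes three contributions. First, we give two counterexamples. One is deterministic, and the other works for every admissible step size sequence. Second, we prove almost sure convergence of the whole sequence to one optimal point when the switching test has memory (Theorem 1). This holds for every convex piecewise linear initial approximation. The proof needs no estimate on the approximation functions and none of the lemmas of [1]. Third, we prove convergence with the original test under additional assumptions, namely nonincreasing step sizes and a smooth, strongly convex function approximated on a shrinking grid (Theorem 2).

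Section 2 states the problem and the assumptions, and Section 3 gives the algorithm and the theorems. The counterexamples are in Section 4, the conclusions in Section 5, and the convergence proofs in the Appendix.

## 2. Problem Formulation

We write $x$ for the first-stage decision and absorb the linear first-stage cost into the recourse function and its approximation. The problem is

$$\min_{x\in X} f(x),\qquad f(x)=E\,Q(x,\omega). \tag{1}$$

Its optimal value is $f^*$ and its solution set is $X^*$.

Let $\mathcal H_k$ be the history up to iteration $k$. At that iteration, we draw a copy $\omega^{k+1}$ of $\omega$, independent of $\mathcal H_k$, and compute $g^k\in\partial Q(x^k,\omega^{k+1})$. The current approximation is $\hat Q^k$, and $\hat q^k$ is a subgradient of it at $x^k$. All choices are measurable and use only the samples already drawn.

The assumptions are numbered as in [1].

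- **(A.1)** $X\subset\mathbb R^n$ is nonempty, convex, and compact.
- **(A.2)** $f$ is finite, convex, and continuous on $X$.
- **(A.3)** $\|g^k\|\le c_1$ and $\|\hat q^k\|\le c_2$ for all $k$.
- **(A.4)** $\hat Q^0$ is convex and piecewise linear, that is, a maximum of finitely many affine functions.
- **(A.5)** The step size $\alpha_k\in(0,1)$ is $\mathcal H_k$-measurable, $\sum_k E\alpha_k^2<\infty$, and $\sum_k\alpha_k=\infty$ almost surely.
- **(A.6)** There are $b>0$ and $\delta\ge0$ such that, whenever $\|x-y\|>\delta$, subgradients of $\hat Q^0$ at $x$ and $y$ differ in norm by at least $b\|x-y\|$.

In [1], assumption (A.5) is printed with "$\le\infty$" and without the divergence condition. We use the standard form, which the proof there needs. Without divergence, the steps may be too short in total to reach a solution. Our counterexamples satisfy the standard form, so they do not exploit this misprint.

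## 3. Solving Methodology

The approximation at iteration $k$ has the form

$$\hat Q^k(x)=h^k(x)+(\bar g^k)^Tx,\qquad \bar g^0=0.$$

Except in Theorem 2, the base function is fixed as in [1], so that $h^k=\hat Q^0$ for all $k$.

SPELL starts from a minimizer $x^0$ of $\hat Q^0$ on $X$. At iteration $k$, it selects a slope $s^k\in\partial h^k(x^k)$, sets $\hat q^k=s^k+\bar g^k$, and takes one of two steps. A *learning step* (Steps 3 and 4 of [1]) is

$$\bar g^{k+1}=\bar g^k+\alpha_k(g^k-\hat q^k),\qquad x^{k+1}\in\arg\min_{x\in X}\hat Q^{k+1}(x). \tag{2}$$

A *projection step* (Step 6 of [1]) is

$$\bar g^{k+1}=\bar g^k,\qquad x^{k+1}=P_X(x^k-\alpha_kg^k), \tag{3}$$

where $P_X$ is the Euclidean projection onto $X$.

Let $L$ be the set of iterations at which a learning step is taken, with $0\in L$. In the terminology of [1], these are the first iterations of the update processes. A *detector* is any $\mathcal H_k$-measurable rule for choosing between (2) and (3) at iterations $k\ge1$. We consider two detectors.

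- *Original detector* (Step 5 of [1]): project if $s^k=s^j$, where $j$ is the latest learning iteration before $k$. Otherwise, learn.
- *Detector with memory:* project if $s^k\in\partial\hat Q^0(x^j)$ for some learning iteration $j<k$. Otherwise, learn.

Away from breakpoints, the only difference is that the second detector compares $s^k$ with the slopes at all earlier learning iterations.

Our description of SPELL follows the step-by-step account in Section 3 of [1]. The accompanying flowchart was not available to us.

**Theorem 1.** *Assume (A.1)–(A.5).*

*(a) With the detector with memory, $x^k$ converges almost surely to a point of $X^*$.*

*(b) With any detector, including the original one, $x^k$ converges to a point of $X^*$ almost surely on the event that $L$ is finite.*

The detector with memory works by allowing only finitely many learning steps. This may look drastic, but it is unavoidable when the subproblems return vertices and no vertex is optimal.

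**Proposition 1.** *Assume (A.1)–(A.5), and let $X$ be a polytope. Let $V$ be the finite set of $x$-components of the vertices of $\{(x,t):x\in X,\ t\ge\hat Q^0(x)\}$. Suppose that the minimizer in (2) is always chosen in $V$ and that $V\cap X^*=\emptyset$. Then, for any detector, almost surely $x^k$ converges to a point of $X^*$ if and only if $L$ is finite.*

*Proof.* Sufficiency is Theorem 1(b). If $L$ is infinite, then infinitely many iterates lie in the finite set $V$, and so does any limit of the sequence. $\square$

The other way to obtain convergence is to keep the original detector and refine the grid.

- **(A.7)** The step sizes are nonincreasing, and each $h^k$ is a finite convex function on $\mathbb R^n$ determined by $\mathcal H_k$. There are a constant $C$ and a strongly convex function $\psi$ with Lipschitz gradient such that $\|s-\nabla\psi(x)\|\le C\alpha_k$ for all $x\in X$ and $s\in\partial h^k(x)$.

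**Theorem 2.** *Assume (A.1)–(A.3), (A.5), and (A.7). With the original detector, $x^k$ converges almost surely to a point of $X^*$.*

For example, let $\psi$ be a separable quadratic with a positive coefficient in every coordinate. Then $h^k$ can be its separable piecewise linear interpolant on a grid of spacing at most $\alpha_k$. Equation (25) of [1] uses such interpolants on a fixed grid.

The choice $h^k=\psi$ is also allowed. It gives the unmodified algorithm with a smooth, strongly convex initial function, for which (A.6) holds with $\delta=0$.

## 4. Convergence Performance on Two Test Cases

In this section, SPELL uses the original detector and a fixed base function. Both results hold for every choice of subgradients and minimizers.

*4.1. A Deterministic Test Case.* Suppose that two units are demanded, $x$ units are supplied, and each unit of shortage costs one. Take

$$X=[0,2],\qquad Q(x,\omega)=2-x,\qquad \hat Q^0(x)=\max\{x,\,2x-1\},\qquad \alpha_k=\frac1{k+20}. \tag{4}$$

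The unique optimal solution is $x^*=2$.

**Proposition 2.** *Instance (4) satisfies (A.1)–(A.6), but $x^k\le1.05$ for all $k$.*

*Proof.* Here $g^k=-1$. The slope $s^k$ equals $1$ if $x^k<1$, equals $2$ if $x^k>1$, and lies in $[1,2]$ if $x^k=1$. Thus (A.6) holds with $\delta=1$ and $b=1/2$. In (2), $\bar g^{k+1}$ is a convex combination of $\bar g^k$ and $g^k-s^k$, so it stays bounded and (A.3) holds. The remaining assumptions are immediate.

Let $p^k=1+\bar g^k$ be the slope of $\hat Q^k$ on $[0,1]$, so that $p^0=1$. While $0<p^k\le1$, the only minimizer of $\hat Q^k$ is $0$. Moreover, a learning step lowers $p^k$ by $\alpha_k(1+\hat q^k)\in(0,3\alpha_k]$. As long as $p^k$ stays positive, the algorithm therefore repeats the following cycle.

1. It learns at some iteration $k$ with $x^k=0$ and obtains $x^{k+1}=0$.
2. The slope has not changed, so projection steps move it to the right until the first iteration $l$ with $s^l\ne1$. At that point, $1\le x^l\le1+\alpha_0=1.05$.
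3. It learns at iteration $l$ and returns to $x^{l+1}=0$. Since $s^{l+1}\ne s^l$, a new cycle begins at iteration $l+1$.

From $1\le x^l\le(l-k)\alpha_k$, we get $l+20\ge2(k+20)$. Thus the step size is at least halved in each cycle. A cycle contains two learning steps, so the total decrease of $p^k$ is at most

$$3\cdot2\alpha_0\left(1+\tfrac12+\tfrac14+\cdots\right)=\tfrac35 .$$

By induction, $p^k\ge2/5$ for all $k$, and the cycle repeats forever. $\square$

This instance also locates an error in [1]. Applied to the iterations $k$ and $l$ above, Lemma 1 of that paper asserts that

$$\alpha_kg^k(x^k-x^l)\le(\alpha_kc_1)^2/b .$$

The left side is at least $\alpha_k$, whereas the right side is $2\alpha_k^2$. The proof of that lemma treats the first point of each update process as a minimizer of the current approximation. The point $x^l$ comes from a projection step and is not such a minimizer.

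*4.2. A Test Case for Arbitrary Step Sizes.* The next instance shows that other step sizes cannot rescue the theorem. Let $R\ge2$. Let $\phi$ be the piecewise linear interpolant of $t^2$ at the even integers, keeping only the pieces that meet $[-R,R]$. Let $\omega=\pm1$ with equal probabilities, write $x=(u,v)$, and take

$$X=[-R,R]^2,\qquad Q(x,\omega)=|u|+|v-1|+2\omega(u+v),\qquad \hat Q^0(x)=\phi(u)+\phi(v). \tag{5}$$

Then $f(x)=|u|+|v-1|$, and the unique optimal solution is $x^*=(0,1)$. For $M>R$, we have $\omega u=|u+M\omega|-M$ on $X$, and likewise for $v$. Hence, up to a constant, $Q$ is the value of a linear program with a random right-hand side.

**Proposition 3.** *For any step sizes satisfying (A.5), instance (5) satisfies (A.1)–(A.6), but $P(x^k\to x^*)=0$.*

*Proof.* Every subgradient of $\hat Q^0$ at $x\in X$ lies within $2\sqrt2$ of $2x$, so (A.6) holds with $b=1$ and $\delta=6$. The other assumptions are checked as before. Note that both components of $g^k$ are nonzero and have the sign of $\omega^{k+1}$.

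Consider a sample path on which $x^k\to(0,1)$. For large $k$, we have $|u^k|<2$ and $0<v^k<2$.

*Case 1. $L$ is infinite.* Let $p^k$ be the slope of $\hat Q^k$ in the variable $v$ on $(0,2)$. At a late learning iteration,

$$p^{k+1}=(1-\alpha_k)p^k+\alpha_kg^k_v .$$

Also $p^{k+1}=0$, because the minimizer $x^{k+1}$ has $0<v^{k+1}<2$. Projection steps do not change this slope. At the next learning iteration $l$, we therefore get $0=\alpha_lg^l_v$, which is impossible.

*Case 2. $L$ is finite.* Then $s^k$ is eventually constant. Since $\phi$ has a breakpoint at $0$, there is a sign $\sigma=\pm1$ such that $\sigma u^k\ge0$ for all large $k$. Since $x^*$ is interior to $X$, we also have $u^{k+1}=u^k-\alpha_kg^k_u$ for all large $k$.

Suppose that $u^k=0$ infinitely often. By the conditional Borel–Cantelli lemma [12, Section 12.15], events $B_k\in\mathcal H_{k+1}$ occur infinitely often, almost surely, on the event $\sum_kP(B_k\mid\mathcal H_k)=\infty$. Outside a null set, there are thus infinitely many $k$ with $u^k=0$ and $\omega^{k+1}=\sigma$. For large such $k$, we get $\sigma u^{k+1}<0$, a contradiction.

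Otherwise, $\sigma u^k>0$ for all large $k$, and then

$$\sigma u^{k+1}=\sigma u^k-\alpha_k-2\sigma\alpha_k\omega^{k+1}.$$

The series $\sum_k\alpha_k\omega^{k+1}$ converges almost surely by the martingale theorem stated in the Appendix, while $\sum_k\alpha_k=\infty$. Hence $\sigma u^k\to-\infty$ outside a null set, again a contradiction. $\square$

Case 1 does not use the form of the detector. Limiting the number of consecutive projection steps would therefore not restore convergence either.

## 5. Conclusion

With a fixed piecewise linear base function and the original detector, SPELL need not converge, because its learning steps can repeatedly undo the progress of its projection steps. A detector with memory prevents this and gives almost sure convergence under (A.1)–(A.5). The original detector can be kept if the base functions and step sizes satisfy (A.7). These results are asymptotic and do not dispute the computational findings of [1]. How the two corrections perform on shipping networks remains to be tested.

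## Appendix

## A. Proofs of the Convergence Theorems

Theorem 1 needs only Lemmas 1 and 2. Lemma 3 is used for Theorem 2. We rely on the following standard result.

**Martingale Convergence Theorem** ([12, Section 12.1]). *If $d_k$ are martingale differences with $\sum_kE\|d_k\|^2<\infty$, then $\sum_kd_k$ converges almost surely.*

Throughout the appendix, (A.1)–(A.3) and (A.5) are assumed. The first two lemmas hold for any detector and any base functions.

**Lemma 1.** *Let $K$ be either the set of all iterations or the set $L$, and let $k'$ denote the successor of $k$ in $K$. The following holds on almost every sample path. Suppose that $\sum_{k\in K}\alpha_k=\infty$. Suppose also that there are functions $T^k:X\to[0,\infty)$ and summable numbers $\varepsilon_k\ge0$, $k\in K$, such that for every $z\in X$:*

*(i) $T^{k'}(z)\le T^k(z)+\alpha_k(g^k)^T(z-x^k)+\varepsilon_k$ for all $k\in K$;*

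*(ii) along any subsequence of $K$, $T^k(z)\to0$ if and only if $x^k\to z$.*

*Then $(x^k)_{k\in K}$ converges to a point of $X^*$.*

*Proof.* Let $\xi^k=g^k-E[g^k\mid\mathcal H_k]$. Taking conditional expectations in the subgradient inequality for $Q$ gives

$$(g^k-\xi^k)^T(z-x^k)\le f(z)-f(x^k). \tag{6}$$

Almost surely, this holds for all $k$ and all $z$ in a countable dense subset of $X$, and hence for all $z\in X$ by continuity.

Since $\{k\in K\}\in\mathcal H_k$, the martingale theorem shows that $\sum_{k\in K}\alpha_k\xi^k$ and $\sum_{k\in K}\alpha_k(\xi^k)^Tx^k$ converge almost surely. Fix a path with these properties on which the hypotheses hold. For every $z\in X^*$, the tail sums

$$r_k=\sum_{i\in K,\ i\ge k}\left[\alpha_i(\xi^i)^T(z-x^i)+\varepsilon_i\right]$$

exist and tend to zero. By (i) and (6),

$$T^{k'}(z)+r_{k'}\le T^k(z)+r_k-\alpha_k\left(f(x^k)-f^*\right). \tag{7}$$

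Thus $T^k(z)+r_k$ is nonincreasing and bounded below. It follows that $T^k(z)$ converges for every $z\in X^*$, and that $\sum_{k\in K}\alpha_k(f(x^k)-f^*)<\infty$.

Because $\sum_{k\in K}\alpha_k=\infty$, we have $f(x^k)\to f^*$ along a subsequence of $K$. By compactness and continuity, a further subsequence converges to some $z\in X^*$. For this $z$, condition (ii) shows that the limit of $T^k(z)$ is zero. Applying (ii) again gives $x^k\to z$ along all of $K$. $\square$

**Lemma 2.** *The sequence $x^k$ converges to a point of $X^*$ almost surely on the event*

$$\sum_{k\in L}\left(\alpha_k+\|x^{k+1}-x^k\|\right)<\infty .$$

*Proof.* Apply Lemma 1 to all iterations with $T^k(z)=\frac12\|x^k-z\|^2$, for which (ii) is clear. At a projection step,

$$\|x^{k+1}-z\|\le\|x^k-\alpha_kg^k-z\|,$$

and squaring gives (i) with $\varepsilon_k=c_1^2\alpha_k^2/2$.

Let $D$ be the diameter of $X$. At a learning step, $T^{k+1}(z)-T^k(z)\le D\|x^{k+1}-x^k\|$ and $|(g^k)^T(z-x^k)|\le c_1D$. Hence (i) holds with $\varepsilon_k=D(\|x^{k+1}-x^k\|+c_1\alpha_k)$. These errors are almost surely summable on the given event. $\square$

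*Proof of Theorem 1.* Part (b) is immediate from Lemma 2.

For part (a), let $j<k$ both lie in $L$. The detector with memory ensures that $s^k$ belongs to $\partial\hat Q^0(x^k)$ but not to $\partial\hat Q^0(x^j)$. The sets $\partial\hat Q^0(x^k)$, $k\in L$, are therefore distinct. By (A.4), only finitely many such sets exist, since each is the convex hull of the gradients of the active affine pieces. Hence $L$ is finite, and part (b) applies. $\square$

For the rest of the appendix, we assume (A.7) and use the original detector. Let $\mu>0$ be the modulus of strong convexity of $\psi$, and put

$$\psi^k(x)=\psi(x)+(\bar g^k)^Tx,\qquad y^k=\arg\min_{x\in X}\psi^k(x).$$

The vectors $\bar g^k=\hat q^k-s^k$ are bounded by (A.3) and (A.7). The constants in $O(\cdot)$ below do not depend on the iteration or on $z\in X$.

**Lemma 3.** *If $j<k<k'$ are consecutive elements of $L$, then the points $y^k$, $y^{k'}$, and $x^k,x^{k+1},\dots,x^{k'}$ lie within $O(\alpha_j)$ of one another.*

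*Proof.* Suppose that $x\in X$ and a vector $e$ satisfy

$$(\nabla\psi^j(x)+e)^T(z-x)\ge0\qquad\text{for all }z\in X. \tag{8}$$

Take $z=y^j$ and add the optimality condition $\nabla\psi^j(y^j)^T(x-y^j)\ge0$. This gives $\mu\|x-y^j\|^2\le e^T(y^j-x)$, so $\|x-y^j\|\le\|e\|/\mu$.

By (2), (A.3), and (A.7), the optimality conditions for $x^{j+1}$ and for $y^{j+1}=y^k$ both have the form (8) with $e=O(\alpha_j)$. Both points are thus within $O(\alpha_j)$ of $y^j$.

If $j<i<k$, the detector gives $s^i=s^j=s^{j+1}$, and therefore

$$\mu\|x^i-x^{j+1}\|\le\|\nabla\psi(x^i)-\nabla\psi(x^{j+1})\|\le2C\alpha_j .$$

If $k>j+1$, then $x^k$ comes from a projection step, so $\|x^k-x^{k-1}\|\le c_1\alpha_j$. Hence $y^k$ and $x^{j+1},\dots,x^k$ are all within $O(\alpha_j)$ of $y^j$.

The same argument places $y^{k'}$ and $x^{k+1},\dots,x^{k'}$ within $O(\alpha_k)$ of $y^k$. Since $\alpha_k\le\alpha_j$, the lemma follows. $\square$

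*Proof of Theorem 2.* If $L$ is finite, Lemma 2 applies. Otherwise, let $j<k<k'$ denote consecutive elements of $L$.

*Case 1. $\sum_{k\in L}\alpha_k<\infty$.* Lemma 3 gives $\|x^{k+1}-x^k\|=O(\alpha_j)$, so Lemma 2 applies again.

*Case 2. $\sum_{k\in L}\alpha_k=\infty$.* We apply Lemma 1 with $K=L$ and $T^k(z)=\psi^k(z)-\psi^k(y^k)$. Strong convexity and the boundedness of $\bar g^k$ give

$$\tfrac\mu2\|z-y^k\|^2\le T^k(z)\le O(\|z-y^k\|).$$

By Lemma 3, $x^k-y^k\to0$ along $L$, so (ii) holds.

Lemma 3 and (A.7) also give $\hat q^k=\nabla\psi^k(y^k)+O(\alpha_j)$. Using $\psi^k(y^{k'})\ge\psi^k(y^k)$ and then Lemma 3, we obtain

$$\begin{aligned}
T^{k'}(z)-T^k(z)&\le\alpha_k(g^k-\hat q^k)^T(z-y^{k'})\\
&=\alpha_k(g^k)^T(z-x^k)-\alpha_k\nabla\psi^k(y^k)^T(z-y^k)+O(\alpha_j^2).
\end{aligned}$$

Since $y^k$ minimizes $\psi^k$ on $X$, we have $\nabla\psi^k(y^k)^T(z-y^k)\ge0$. Thus (i) holds with the summable errors $\varepsilon_k=O(\alpha_j^2)$. For $k=0$, which has no predecessor, any sufficiently large $\varepsilon_0$ will do.

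By Lemma 1, $x^k$ converges along $L$ to a point of $X^*$. By Lemma 3, the intermediate iterates have the same limit. $\square$

## Data Availability

This work uses no data. Both test cases are fully specified in Section 4.
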